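# A probabilistic Taylor expansion without differentiating the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen, Cockayne, Tronarp and Särkkä proved that a Gaussian process with a Taylor kernel, conditioned on its derivatives up to order $n$ at the expansion point, has a Taylor polynomial as its mean and the tail of the kernel series as its covariance. We give a short proof of this theorem in its full generality. The prior is the sum of a random polynomial and an independent process that is too small near the expansion point to affect the data. No series is differentiated, no covariance matrix is formed, and no Gaussian conditioning formula is used. The same argument identifies all sufficiently smooth kernels whose posterior mean is the Taylor polynomial.

## 1 Introduction

The Taylor polynomial of a function can often be found without differentiating the function. If $f\colon\mathbb R\to\mathbb R$ is smooth and
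$$
f(x)=q(x)+u(x),\quad\text{where}\quad \deg q\le n\quad\text{and}\quad u(x)=\mathcal O(|x-a|^{n+1})\ \text{ as }\ x\to a, \tag{1.1}
$$
then the polynomial $q$ must be the $n$th Taylor polynomial of $f$ at $a$. Only the size of $u$ matters.

This note applies that observation to the main theorem of Karvonen et al. (2023, Thm. 2.1), which interprets Taylor approximation as Gaussian process regression. Their prior has the form (1.1) with $q$ and $u$ *independent*. Derivative data therefore reveal $q$ and say nothing about $u$, and the posterior can be read off.

### 1.1 Related Literature

Hilbert spaces in which Taylor's formula is a reproducing formula were studied by De Marchi and Schaback (2009) and Zwicknagl and Schaback (2013). Karvonen et al. (2023) use the kernels of these spaces as covariances. They prove their theorem by differentiating the kernel series and inserting the result in the regression formulae for derivative observations, for which see Travelletti and Ginsbourger (2022). Their Section 5 outlines a second derivation, based on data that are orthogonal in the reproducing kernel Hilbert space.

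That section also writes the prior, formally, as a random series with independent coefficients. The standard theory of Gaussian power series turns this representation into a third proof. See Hough et al. (2009, Ch. 2) for the theory and Qaqish et al. (2026, App. C.9) for a recent application to the Gaussian kernel. This is the simplest earlier route that we know, and the closest to ours.

The idea of splitting a prior is not new. In the spline model of Wahba (1978; 1990, Ch. 1), the prior is by definition a random polynomial plus an independent integrated Wiener process, in imitation of Taylor's formula with integral remainder. Conditioning by separating off an independent residual also underlies Matheron's rule (see Wilson et al., 2021), where the residual is computed from the inverse covariance matrix of the data. What we add is that, for a Taylor kernel, a one-line variance bound shows that the tail of the series gives the correct residual.

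### 1.2 Contributions

Section 2 contains the proof and is self-contained. Section 3 compares it with the three arguments above. In Section 4 we show that the splitting used in the proof is also necessary for the posterior mean to be a Taylor polynomial.

### 1.3 Notation

For multi-indices $\alpha,\beta\in\mathbb N_0^d$, the symbols $|\alpha|$, $\alpha!$, $\binom{\alpha}{\beta}$, $x^\alpha$ and $\mathrm D^\alpha$ have their usual meanings, and $\beta\le\alpha$ is understood componentwise. We write $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$ for a random variable $X$, and
$$
T_{n,a}f(x)=\sum_{|\alpha|\le n}\frac{\mathrm D^\alpha f(a)}{\alpha!}(x-a)^\alpha .
$$

## 2 A Probabilistic Taylor Expansion

We first recall the prior and the data, and then prove the theorem.

### 2.1 Taylor Kernels

Let $\Omega\subset\mathbb R^d$ be the open ball with centre $a$ and radius $r\in(0,\infty]$. Given $\sigma>0$, $\lambda\in(0,\infty)^d$ and coefficients $c_\alpha>0$, the associated *Taylor kernel* is
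$$
K_a(x,y)=\sum_{\alpha\in\mathbb N_0^d}w_\alpha(x-a)^\alpha(y-a)^\alpha,\quad\text{where}\quad w_\alpha=\sigma^2\frac{c_\alpha\lambda^\alpha}{(\alpha!)^2}. \tag{2.1}
$$
We assume only that the series converges absolutely for $x,y\in\Omega$, which is what the summability conditions of Karvonen et al. (2023) are imposed to guarantee. Each term of (2.1) is a positive-semidefinite kernel. Hence so is every subseries, and every subseries is the covariance of a Gaussian process.

### 2.2 Derivative Data

Let $f_{\mathsf{GP}}\sim\mathrm{GP}(m,K_a)$, where $m$ has partial derivatives up to order $n$, and put $g=f_{\mathsf{GP}}-m$. The observed variables are $\mathrm D^\alpha f_{\mathsf{GP}}(a)=\mathrm D^\alpha m(a)+\mathrm D^\alpha g(a)$ for $|\alpha|\le n$. All we use about derivatives is that they are limits of difference quotients:
$$
\mathrm D^\alpha g(a)=\lim_{h\downarrow0}\,\frac1{h^{|\alpha|}}\sum_{\beta\le\alpha}(-1)^{|\alpha|-|\beta|}\binom{\alpha}{\beta}g(a+h\beta)\quad\text{in probability}. \tag{2.2}
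$$
This holds whether $g$ is regarded as a $C^n$ process pathwise or in mean square, because the quotient is an average of $\mathrm D^\alpha g$ over a box shrinking to $a$. The proof below shows directly that the limit exists, so (2.2) can also serve as the definition, with no smoothness assumed.

By (2.2), the finite-dimensional distributions of $g$ determine both the existence of the observed variables and their joint law with $g$. We may therefore work with any realisation of the prior.

The posterior is the conditional law of $f_{\mathsf{GP}}$ given the values of the observed variables. As always in Gaussian process regression, we mean the version whose finite-dimensional distributions depend continuously on these values.

### 2.3 Replicating the Taylor Expansion by Splitting the Prior

**Theorem 2.1** (Karvonen et al., 2023). *Let $K_a$ be a Taylor kernel, let $n\in\mathbb N_0$, and suppose that $f,m\colon\Omega\to\mathbb R$ have partial derivatives up to order $n$. The posterior of $f_{\mathsf{GP}}\sim\mathrm{GP}(m,K_a)$ given the data $(\mathrm D^\alpha f(a))_{|\alpha|\le n}$ is $\mathrm{GP}(s_{n,a},P_{n,a})$, where*
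$$
s_{n,a}=m+T_{n,a}(f-m)\quad\text{and}\quad P_{n,a}(x,y)=\sum_{|\alpha|>n}w_\alpha(x-a)^\alpha(y-a)^\alpha .
$$
*In particular, $s_{n,a}=T_{n,a}f$ when $m$ is a polynomial of degree at most $n$.*

*Proof.* Translate so that $a=0$. Take mutually independent $Z_\alpha\sim\mathrm N(0,w_\alpha)$, for $|\alpha|\le n$, and $u\sim\mathrm{GP}(0,P_{n,0})$. Covariances of independent processes add, so the prior can be realised as
$$
f_{\mathsf{GP}}(x)=m(x)+\sum_{|\alpha|\le n}Z_\alpha x^\alpha+u(x). \tag{2.3}
$$
Every term of $P_{n,0}(x,x)$ is non-negative and has degree at least $2n+2$. Thus
$$
\|u(hx)\|_{L^2}\le h^{n+1}\|u(x)\|_{L^2}\quad\text{for}\quad x\in\Omega\ \text{ and }\ 0\le h\le1. \tag{2.4}
$$
For $|\alpha|\le n$, the difference quotients (2.2) of $u$ are therefore $\mathcal O(h^{n+1-|\alpha|})$ in $L^2$ and tend to zero, so that
$$
\mathrm D^\alpha f_{\mathsf{GP}}(0)=\mathrm D^\alpha m(0)+\alpha!\,Z_\alpha. \tag{2.5}
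$$
Conditioning on the data thus fixes $Z_\alpha=\mathrm D^\alpha(f-m)(0)/\alpha!$ and, by independence, leaves the law of $u$ unchanged. With these values, (2.3) reads $s_{n,0}+u\sim\mathrm{GP}(s_{n,0},P_{n,0})$. The last claim holds because $T_{n,0}m=m$ for a polynomial $m$ of degree at most $n$. ∎

The conditional law just obtained is continuous in the data. It is the only continuous version, since the vector (2.5) has full support. The theorem therefore holds for every data vector, and not only for almost every one.

**Remark 2.2.** The proof allows $c_\alpha=0$ for $|\alpha|>n$, so it covers polynomial kernels. Equation (2.5) also shows that the observations are independent with laws $\mathrm N(\mathrm D^\alpha m(a),\sigma^2c_\alpha\lambda^\alpha)$. This is the likelihood needed to estimate $\sigma$ and $\lambda$, so parameter estimation needs no kernel derivatives either.

## 3 Comparison to Earlier Proofs

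The earlier arguments are not long. The simplification is that their computations, and the results needed to justify those computations, are no longer required.

*The matrix proof.* The original proof starts from the conditioning theorem for derivative observations. That theorem includes both the Gaussian regression formulae and the identification of covariances of derivatives with derivatives of the covariance. The proof then differentiates (2.1) termwise in both arguments, evaluates the covariance matrix and the cross-covariance vector, inverts the diagonal matrix, and substitutes into the formulae for the mean and covariance. None of these steps occurs in Section 2.3.

*The proof by orthogonal data.* This argument identifies an orthonormal basis of the reproducing kernel Hilbert space and represents the derivative functionals in it. It then applies the same regression formulae. Our proof does not use this space.

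*The proof by random series.* For $a=0$, take independent $Z_\alpha\sim\mathrm N(0,w_\alpha)$ for all $\alpha$ and set $g(x)=\sum_\alpha Z_\alpha x^\alpha$. One first checks that the series converges in $L^2$ to a Gaussian process with covariance $K_0$. To differentiate it, one needs stronger convergence. Choose $\rho>0$ with $(2\rho,\dots,2\rho)\in\Omega$, so that $w_\alpha\le C(2\rho)^{-2|\alpha|}$ for some $C$. Then $\mathbb E\sum_\alpha|Z_\alpha|\rho^{|\alpha|}<\infty$, and almost surely the series converges absolutely on a cube. Termwise differentiation of multivariate power series now gives $\mathrm D^\alpha g(0)=\alpha!Z_\alpha$, and independence finishes the argument.

We keep the last step of this argument and replace the random series, its two convergence arguments and its termwise differentiation with the inequality (2.4). The series proof establishes along the way that the prior has a version that is analytic near $a$. The next section shows that analyticity is irrelevant to the conclusion.

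## 4 General Kernels

The proof of Theorem 2.1 used only that the kernel is a polynomial kernel plus a kernel that is small near $a$. This condition is also necessary. Since a prior mean can be subtracted, we take it to be zero.

**Theorem 4.1.** *Let $g\sim\mathrm{GP}(0,R)$ on $\Omega$ be $n$ times continuously differentiable in mean square near $a$, and write $g_a=(\mathrm D^\alpha g(a))_{|\alpha|\le n}$. The following are equivalent.*

1. *For every $x\in\Omega$, $\mathbb E[g(x)\mid g_a]=T_{n,a}g(x)$ almost surely.*
2. *$R=Q+P$ for positive-semidefinite kernels $Q$ and $P$ such that $Q$ is a polynomial of degree at most $n$ in each argument, $P(a,a)=0$, and $P(x,x)=o(\|x-a\|^{2n})$ as $x\to a$.*

*In this case, the conditional law of $g$ given $g_a$ is $\mathrm{GP}(T_{n,a}g,P)$.*

*Proof.* Let $a=0$ and assume (2). Write $Q(x,y)=v(x)^{\mathsf T}Av(y)$ with $v(x)=(x^\alpha)_{|\alpha|\le n}$. Monomials are linearly independent on $\Omega$, so the vectors $v(x)$ span the whole space. Hence $A$ is symmetric and positive-semidefinite. Realise $g$ as $Z^{\mathsf T}v+u$ with independent $Z\sim\mathrm N(0,A)$ and $u\sim\mathrm{GP}(0,P)$. Since $\|u(h\beta)\|_{L^2}=o(h^n)$ for each $\beta$, the difference quotients of $u$ of order at most $n$ tend to zero. Thus $\mathrm D^\alpha g(0)=\alpha!Z_\alpha$, and $g=T_{n,0}g+u$ with $u$ independent of $g_0$. This proves (1) and the final claim.

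Conversely, assume (1), and put $q=T_{n,0}g$ and $u=g-q$. Then $\mathbb E[u(x)\mid g_0]=0$, so $u(x)$ is uncorrelated with every $q(y)$. Hence $R=Q+P$, where $Q$ and $P$ are the covariances of $q$ and $u$. The kernel $Q$ is a polynomial of degree at most $n$ in each argument. Finally, $u(0)=0$, and Taylor's theorem for $C^n$ maps into $L^2$ gives $\|u(x)\|_{L^2}=o(\|x\|^n)$. ∎

For example, let $d=1$ and $a=0$, and let $u$ be the $n$-fold integral from the origin of a two-sided Brownian motion. Then
$$
P(x,x)=\frac{|x|^{2n+1}}{(2n+1)(n!)^2}=o(|x|^{2n}).
$$
Adding an independent centred Gaussian polynomial of degree at most $n$ gives a two-sided form of Wahba's spline prior. Its kernel is not smooth at the origin, so it is not a Taylor kernel, but its posterior mean is the Taylor polynomial of order $n$.

## 5 Conclusion

The probabilistic Taylor expansion follows from the uniqueness of the Taylor polynomial together with independence. For a Taylor kernel, the only estimate needed is (2.4). By Theorem 4.1, the same splitting accounts for every centred Gaussian prior that is $C^n$ in mean square and has the Taylor polynomial as its posterior mean.
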